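# Nash Regret below $d/\sqrt T$: Volumetric Sparsity in Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Nash regret measures a bandit algorithm by the geometric mean of the expected rewards it gives to successive agents. For linear bandits in dimension $d$ with horizon $T$, its worst-case order is $d/\sqrt T$. We show that this rate can be beaten, on every arm set, when much of the arm set is nearly worthless. These are the instances in which early agents are most at risk.

We introduce the *volumetric sparsity* $D_\varepsilon$ of a nonnegative reward function. This affine invariant is small when near-zero rewards occupy a non-negligible volume of the convex hull of the arms. We prove that, on any convex body, the functions with $D_\varepsilon\le k$ have an $\varepsilon$-net, modulo constants, of size $\exp(O(k\log^4 d))$. For $\nu$-sub-Poisson rewards with optimal mean $\mu^*\le\nu$, we then give an algorithm with Nash regret
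$$\inf_{\varepsilon>0}\Big\{\varepsilon+\widetilde O\Big(\sqrt{d\,\min\{d,1+D_\varepsilon\}\,\nu\mu^*/T}\Big)\Big\}.$$
It does not need to know $D_\varepsilon$, and a lower bound matches it up to logarithmic factors. In particular, if the centroid earns an $\alpha$ fraction of the optimum, then every agent after the first $\widetilde O(\alpha d^2\nu/\mu^*)$ expects half of the optimum.

## 1 Introduction

When a bandit algorithm assigns treatments to patients, the cost of learning falls on particular people. Average regret does not record how this cost is shared. Barman, Khan, Maiti and Sawarni [BKMS23] therefore proposed *Nash regret*, which replaces the arithmetic mean of the agents' expected rewards by their geometric mean, the Nash social welfare.

Sawarni, Pal and Barman [SPB23] brought this notion to linear bandits with nonnegative, sub-Poisson rewards. They gave the rate $\widetilde O(\sqrt{d/T}\log|\mathcal X|)$ for a finite arm set $\mathcal X$ and $\widetilde O(d^{5/4}/\sqrt T)$ in general. They conjectured that $d/\sqrt T$ is attainable. Sarkar, Pandey and Ray Chowdhury [SPR26] have since obtained $\widetilde O(d/\sqrt T)$ under sub-Gaussian noise, matching the lower bound for average regret.

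Two worst cases shape these results. First, without data one can guarantee only a $1/(d+1)$ fraction of the optimum. Second, learning a good arm can take $d^2$ rounds. Existing analyses allow both to happen at once, so that $d^2$ agents are treated very badly.

We show that they never happen at once. Nonnegativity is usually assumed so that the geometric mean makes sense, but it is also a strong structural constraint. A nonnegative affine function that is small on much of a convex body has a short description, which determines it even near its maximum. This gives a notion of sparsity that needs no coordinates and is defined for every arm set.

### 1.1 Our Contributions and Techniques

Let $K$ be the convex hull of the arms, and let $X$ be uniform in $K$. For an affine function $f\ge0$ on $K$, define its **volumetric sparsity** at accuracy $\varepsilon$ by
$$D_\varepsilon(f):=-\log\mathbb E\exp\big(-d\,f(X)/\varepsilon\big).\tag{1}$$
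Up to logarithms, this is at most $s$ for a nonnegative $s$-sparse parameter on a down-closed arm set. It is at most $rn$ for a positive semidefinite parameter of rank $r$ on the $n\times n$ matrices between $0$ and $I$. On *every* arm set it is at most $d/\varepsilon$ times the reward of the centroid.

Our results are the following.

1. **A covering theorem** (Theorem 1). Every arm set has a shortlist of $\exp(O(k\log^4 d))$ arms that contains an $\varepsilon$-optimal arm for each $f$ with $D_\varepsilon(f)\le k$.
2. **Nash regret** (Theorems 2 and 3). Our algorithm VolNash replaces the factor $d$ by $\sqrt{dk_\varepsilon}$, where $k_\varepsilon=\min\{1+D_\varepsilon,\,d,\,1+\log|\mathcal X|\}$. It also gives a guarantee to each individual agent. For rewards in $[0,1]$, and up to logarithms, its bound is never worse than those of [SPB23, SPR26] and can be smaller by a factor $\sqrt d$.
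3. **Bad starts are short** (Corollary 11). Suppose the centroid earns only $O(1/d)$ of the optimum. Then half of the optimum is reached within $\widetilde O(d\nu/\mu^*)$ rounds, as in a $d$-armed bandit, however complicated the arm set is.
4. **Scope and tightness** (Theorems 4 and 5). The same parameter controls signed and adversarial linear bandits. The rate $\sqrt{dk/T}$ cannot be improved, even for Poisson rewards and known $k$.

The covering theorem rests on *witnesses*. A witness is a point of very low reward that is the mean of a mild exponential tilt of the uniform measure on $K$. A packing argument with Macbeath regions shows that few candidate witnesses are needed. Given a witness, nonnegativity confines the slope of $f$ to a set of small Gaussian width, apart from $O(k)$ directions. Both steps use the Gaussian comparison theorem of Eldan–Lehec and Bizeul–Klartag [EL14, BK25].

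The algorithm begins by searching for *bad* arms. Sub-Poisson noise is small where the mean is small, so a witness can be found and verified cheaply. The witness certifies a shortlist, on which we run phased elimination.

### 1.2 Other Related Work

*Fairness across rounds.* Recent work on multi-armed bandits treats power means [SDR26] and trajectory-wise Nash welfare [Gho26].

*Structured bandits.* Average regret $\widetilde O(\sqrt{sd/T})$ for $s$-sparse parameters is due to [APS12]. See [HLW20] for short horizons, [JJC24] for unknown $s$, [JWWN19] for low rank, and [KPV17] for finitely many arms of which few have positive mean. Nonnegativity is also known to act as a regularizer in regression over the orthant [SH13]. These works rely on a distinguished basis or matrix structure, whereas (1) does not.

*Convex geometry.* Covering caps by Macbeath regions is a classical method [BL88], recently extended to log-concave measures [Paf26]. The classical estimates lose factors at least exponential in $d$, which we cannot afford. Our tilts are those of the entropic barrier [BE15]. When the witness is the centroid, our covering bound follows from the $MM^*$ estimate of [BK25] by a standard use of Sudakov's inequalities. The general case needs the further arguments given here. The auxiliary Lemma 12 is a weak inequality of the dual Sudakov type studied in [MMP19], and we claim no novelty for it.

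## 2 Problem Formulation and Preliminaries

The arm set $\mathcal X\subset\mathbb R^d$ is compact. We assume that $K=\operatorname{conv}\mathcal X$ has nonempty interior, since otherwise we can pass to its affine hull. Write $\tilde x=(1,x)$. The mean reward is an unknown affine function $\mu(x)=\langle\theta,\tilde x\rangle$ that is nonnegative on $K$. Its maximum is $\mu^*>0$. The *gap* of a point $x$ is $\mu^*-\mu(x)$.

In each round $t\le T$, where $T\ge2$, the algorithm pulls an arm $X_t$ and observes a fresh reward. Its Nash regret is
$$\mathrm{NR}_T:=\mu^*-\Big(\prod_{t=1}^T\mathbb E\,\mu(X_t)\Big)^{1/T}.$$

Let $\mathsf u$ be the uniform distribution on $K$, let $\bar x$ be its mean, and put $\bar\mu=\mu(\bar x)$. The classical inclusion $\bar x-(K-\bar x)/d\subseteq K$ gives $\bar\mu\ge\mu^*/(d+1)$. Thus the centroid has the guarantee that [SPB23] obtain from the center of the John ellipsoid.

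All these notions are affine invariant. In the upper-bound proofs we therefore assume that $\bar x=0$ and that $\mathsf u$ has identity covariance.

The letters $C,c$ denote positive universal constants, and $\widetilde O$ hides powers of $\log(2dT)$. We write $|\cdot|$ for the Euclidean norm, $P_H$ for orthogonal projection onto $H$, and $G$ for a standard Gaussian vector. Slopes are measured in the norm
$$\|v\|_{\rm osc}:=\max_{x,x'\in K}\langle v,x-x'\rangle .$$

### 2.1 Sub-Poisson Rewards and Optimal Design

As in [SPB23], the reward $r_x\ge0$ is $\nu$-sub-Poisson for a known $\nu$. This means that $\mathbb Ee^{\lambda r_x}\le\exp(\mu(x)(e^{\nu\lambda}-1)/\nu)$ for all real $\lambda$.

We assume $\mu^*\le\nu$. Rewards in $[0,\nu]$ satisfy both conditions. In general, $\nu$ can be enlarged to any known bound on $\mu^*$.

To *pull a point* $x\in K$ means to pull a random arm with mean $x$. The sub-Poisson property bounds the variance of an arm by $\nu$ times its mean. Hence the reward $r$ of any point $x\in K$ satisfies
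$$\mathbb E\,r=\mu(x),\qquad \mathbb E\,r^2\le2\nu\mu(x).\tag{2}$$
We use nothing else about the noise. Our estimator is a median-of-means version of the robust estimator of [CKJ21].

**Lemma 1.** *Let $X\sim\pi$, a distribution on $K$, and let $V=\mathbb E\tilde X\tilde X^\top$. Let $\mathcal A\subset\mathbb R^{d+1}$ be finite, with $\mathbb E[\mu(X)\langle w,\tilde X\rangle^2]\le s$ for all $w\in\mathcal A$. Then $O\big((1+\nu s/a^2)\log(2|\mathcal A|/\beta)\big)$ independent pulls from $\pi$ suffice to estimate all $\langle Vw,\theta\rangle$, $w\in\mathcal A$, within $a$, with probability at least $1-\beta$.*

*Proof.* By (2), $r\langle w,\tilde X\rangle$ has mean $\langle Vw,\theta\rangle$ and variance at most $2\nu s$. An average of $\lceil8\nu s/a^2\rceil$ copies errs by more than $a$ with probability at most $1/4$. The median of $m$ such averages does so with probability at most $e^{-m/8}$. Take a union bound over $\mathcal A$. ∎

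**Lemma 2** (Kiefer–Wolfowitz [KW60]). *Every finite nonempty $S\subset K$ carries a distribution such that, for all $x\in S$, the vector $\tilde x$ lies in the range of $V=\mathbb E\tilde X\tilde X^\top$ and $\tilde x^\top V^{+}\tilde x\le d+1$.*

### 2.2 Volumetric Sparsity

**Lemma 3.** *Let $f\ge0$ be affine on $K$.*

*(a) $D_\varepsilon(f)\le D_{\varepsilon/a}(f)\le aD_\varepsilon(f)$ for $a\ge1$.*

*(b) $D_\varepsilon(f)\le d\,f(\bar x)/\varepsilon$.*

*(c) $D_\varepsilon(f)\le1-\log\mathsf u\{f\le\varepsilon/d\}$.*

*Proof.* Parts (a) and (b) follow from $f\ge0$ and Jensen's inequality. For (c), restrict the expectation in (1) to $\{f\le\varepsilon/d\}$. ∎

For examples, let $\varepsilon\le\mu^*$ and $\tau=\varepsilon/(d\mu^*)$. Suppose an affine map of determinant $\tau^s$ sends $K$ into itself and multiplies $\mu$ by $\tau$. Part (c) then gives $D_\varepsilon(\mu)\le1+s\log(d\mu^*/\varepsilon)$. This covers three cases.

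- *Sparse vectors.* Let $K\subset\mathbb R^d_+$ be down-closed, and let $\mu$ be linear with $s$ nonzero coefficients. Multiply those coordinates by $\tau$.
- *Low rank.* Let $K=\{0\preceq Y\preceq I_n\}$ and $\mu(Y)=\operatorname{tr}(\Theta Y)$, where $\Theta\succeq0$ has rank $r$. Use $Y\mapsto BYB$, where $B$ scales the range of $\Theta$ by $\sqrt\tau$ and fixes its kernel. Here $s=r(n+1)/2$.
- *One useful arm.* Let all arms but one have mean zero, as in the motivating example of [SPB23]. Then $K$ is a pyramid over an arbitrary base. Moving the apex toward the base gives $s=1$.

We write
$$k_{\max}:=\min\{d,\,1+\log|\mathcal X|\},\qquad k_\varepsilon:=\min\{1+D_\varepsilon(\mu),\,k_{\max}\}.$$
By Lemma 3(a), $k_\varepsilon\le k_{\varepsilon/a}\le ak_\varepsilon$ for $a\ge1$.

### 2.3 Log-Concave Measures and Exponential Tilts

A *gauge* is a finite, nonnegative, convex, positively homogeneous function. We use the following known results.

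**Lemma 4.** *There are $\Lambda=C\log(2d)\ge1$ and $W=Cd\log^2(2d)\ge1$ with these properties.*

*(a) (Gaussian comparison: [EL14] and [BK25, Theorem 1.5 and Corollary 1.6].) Let $Y$ be a centered log-concave vector in $\mathbb R^d$, and let $G_Y$ be the centered Gaussian with the same covariance. Every gauge satisfies*
$$\Lambda^{-1}\mathbb E\|G_Y\|\le\mathbb E\|Y\|\le\Lambda\,\mathbb E\|G_Y\|.$$

*(b) (Mean width: [Mil15] and [BK25, Corollary 1.7].) $\mathbb E\|G\|_{\rm osc}\le W$.*

*(c) (Slicing: [KL25], in its equivalent form for measures.) A log-concave density on $\mathbb R^q$ with covariance $\Sigma$ is bounded by $C^q(\det\Sigma)^{-1/2}$.*

*(d) (Sudakov and dual Sudakov: [AGM15, Chapter 4].) If $\mathbb E\sup_{v\in A}\langle v,G\rangle\le w$, then $A$ is covered by $\exp(CwW/\varepsilon)$ balls of radius $\varepsilon$ in $\|\cdot\|_{\rm osc}$.*

For (d), cover $A$ by $e^{Cw^2/r^2}$ Euclidean balls of radius $r$. Cover each of these by $e^{Cr^2W^2/\varepsilon^2}$ balls of $\|\cdot\|_{\rm osc}$, and take $r^2=w\varepsilon/W$.

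We also use three standard facts [AGM15].

- Marginals of log-concave functions are log-concave (Prékopa).
- Under a log-concave law, the $L_1$, $L_2$ and $L_4$ norms of an affine function agree up to universal constants (Borell).
- The expectation of a convex function of a centered Gaussian is monotone in the covariance.

For $b\in\operatorname{int}K$, there is a unique tilt $\rho_b\propto e^{\langle v,x\rangle}\mathsf u$ with mean $b$. It is log-concave. Let $\Sigma_b$ be its covariance, let $G_b\sim N(0,\Sigma_b)$, and define
$$\mathcal I(b):=\mathrm{KL}(\rho_b\|\mathsf u)=\sup_v\big\{\langle v,b\rangle-\log\mathbb E_{\mathsf u}e^{\langle v,X\rangle}\big\},\qquad B_k:=\{b:\mathcal I(b)\le k\}.$$
If $b$ is the mean of the tilt proportional to $e^{-d f/\varepsilon}\mathsf u$, direct calculation gives
$$D_\varepsilon(f)=\mathcal I(b)+d\,f(b)/\varepsilon.\tag{3}$$

Let $\|y\|_b:=\inf\{s>0:b+y/s\in K\}$. Since $\|x-b\|_b\le1$ on $K$, Lemma 4(a) gives
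$$\mathbb E\|G_b\|_b\le\Lambda.\tag{4}$$

Finally, a mild tilt changes the covariance substantially in only a few directions. The proof is in Appendix A.

**Lemma 5.** *There is a universal $\kappa\ge e$ such that, for $b\in B_k$, the eigenvalues $\lambda_i$ of $\Sigma_b$ satisfy*
$$\sum_{\lambda_i>\kappa}\log\lambda_i\le4k,\qquad\sum_{\lambda_i<1/\kappa}\log(1/\lambda_i)\le4k.$$
*In particular, at most $4k$ eigenvalues are below $1/\kappa$.*

## 3 Our Algorithm VolNash and Main Results

Section 3.1 proves the covering theorem. Sections 3.2 and 3.3 describe the two parts of an epoch of the algorithm. Section 3.4 assembles them and proves the regret bound.

### 3.1 Witnesses and Shortlists

By (3), a function of small volumetric sparsity is small at some point of $B_k$. We first show that few such points need to be considered.

**Lemma 6.** *For $k\ge1$ there is a set $\mathcal N_k\subseteq B_k$ with $\log|\mathcal N_k|\le Ck\log^4(2d)$ and the following property. If $f\ge0$ is affine and $D_\varepsilon(f)\le k$, then $f(b')\le3k\varepsilon/d$ for some $b'\in\mathcal N_k$.*

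*Proof.* For $b\in B_k$, consider the Macbeath region
$$\operatorname{Mac}(b):=\{y:\ \|y-b\|_b\le\tfrac12,\ \|b-y\|_b\le\tfrac12\}.$$
For $y$ in this region, both points $b\pm2(y-b)$ lie in $K$. Every affine $f\ge0$ therefore satisfies
$$\tfrac12f(b)\le f(y)\le\tfrac32f(b).\tag{5}$$

Let $\bar X$ be the average of $n=\lceil64\Lambda^4\rceil$ independent samples from $\rho_b$. The vectors $\pm(\bar X-b)$ are centered and log-concave, with covariance $\Sigma_b/n$. Lemma 4(a) and (4) give
$$\mathbb E\|\pm(\bar X-b)\|_b\le\Lambda^2/\sqrt n\le1/8.$$
By Markov's inequality, $\bar X\in\operatorname{Mac}(b)$ with probability at least $1/2$.

For any event $E$ we have $\mathrm{KL}(P\|Q)\ge P(E)\log(1/Q(E))-\log2$. Since $\mathrm{KL}(\rho_b^{\otimes n}\|\mathsf u^{\otimes n})\le nk$, it follows that
$$\mathsf u^{\otimes n}\{\bar X\in\operatorname{Mac}(b)\}\ge e^{-2nk}/4.$$
The measure on the left is the same for all $b$. So any pairwise disjoint family of these regions has at most $4e^{2nk}$ members. Let $\mathcal N_k$ be the centers of a maximal such family.

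If $D_\varepsilon(f)\le k$, then (3) gives $b\in B_k$ with $f(b)\le k\varepsilon/d$. By maximality, $\operatorname{Mac}(b)$ meets $\operatorname{Mac}(b')$ for some $b'\in\mathcal N_k$. Applying (5) at a common point gives $f(b')\le3f(b)$. ∎

Next, a single witness pins down the whole slope up to few possibilities.

**Lemma 7.** *Let $1\le k\le d$ and $b\in B_k$. The slopes of the affine functions $f\ge0$ with $f(b)\le12k\varepsilon/d$ are covered by $\exp(Ck\log^3(2d))$ balls of radius $\varepsilon$ in $\|\cdot\|_{\rm osc}$. Consequently, some set $S(b,k,\varepsilon)\subseteq\mathcal X$ of at most that size contains an $\varepsilon$-optimal arm for each such $f$.*

*Proof.* Put $\delta=12k\varepsilon/d$, and let $A$ be the set of these slopes. Note that $0\in A$. If $v\in A$ and $b-y/s\in K$, nonnegativity gives $\langle v,y\rangle\le\delta s$. Thus $\langle v,y\rangle\le\delta\|-y\|_b$, and (4) yields
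$$\mathbb E\sup_{v\in A}\langle v,G_b\rangle\le\delta\Lambda.\tag{6}$$
Let $H$ be the span of the eigenvectors of $\Sigma_b$ with eigenvalue below $1/\kappa$. We cover the two projections of $A$ separately.

*The component in $H^\perp$.* Since $P_{H^\perp}\preceq\kappa\Sigma_b$, the Gaussian width of $P_{H^\perp}A$ is at most $\sqrt\kappa\,\delta\Lambda$. By Lemma 4(d), it has an $\varepsilon/2$-cover of logarithmic size at most $C\delta\Lambda W/\varepsilon\le Ck\log^3(2d)$.

*The component in $H$.* Restricting (6) to $\{0,v\}$ gives $|\Sigma_b^{1/2}v|\le3\delta\Lambda$. The eigen-coordinates of $v\in A$ therefore satisfy $|v_i|\le36\varepsilon\Lambda/\sqrt{\lambda_i}$.

Lemma 4(b) implies that $K$ has diameter at most $2W$, so $\|y\|_{\rm osc}\le2W|y|$. Rounding the coordinates in $H$ to multiples of $\varepsilon/(4W\sqrt d)$ thus gives an $\varepsilon/2$-cover of $P_HA$. By Lemma 5, its logarithmic size is at most
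$$\sum_{\lambda_i<1/\kappa}\log\big(C\Lambda W\sqrt{d/\lambda_i}\big)\le Ck\log(2d).$$

Sums of centers from the two covers form an $\varepsilon$-cover of $A$. For each center $v'$, put an arm $x'$ maximizing $\langle v',\cdot\rangle$ into $S(b,k,\varepsilon)$. If $\|v-v'\|_{\rm osc}\le\varepsilon$, then $\langle v,x-x'\rangle\le\langle v-v',x-x'\rangle\le\varepsilon$ for all $x\in K$. ∎

**Theorem 1.** *Let $1\le k\le d$ and $\varepsilon>0$. For every arm set, the slopes of the affine functions $f\ge0$ with $D_\varepsilon(f)\le k$ are covered by $\exp(Ck\log^4(2d))$ balls of radius $\varepsilon$ in $\|\cdot\|_{\rm osc}$. Some set $S_k\subseteq\mathcal X$ of at most that size, independent of $\varepsilon$, contains an $\varepsilon$-optimal arm for every such $f$.*

*Proof.* Take the union of the covers and shortlists of Lemma 7 over $b\in\mathcal N_k$, and apply Lemma 6. Since $D_\varepsilon(f)=D_1(f/\varepsilon)$, the shortlist for $\varepsilon=1$ works for every $\varepsilon$. ∎

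### 3.2 Part I: Finding a Witness

We call the pulls used for estimation *queries*. An estimation call is *accurate* if all its estimates meet the requested precision.

The next lemma estimates all candidate witnesses at a cost that depends only logarithmically on $d$. It is proved in Appendix B.

**Lemma 8.** *Let $k\le d$ be a power of two, let $\emptyset\ne\mathcal B\subseteq\mathcal N_k$, and let $0<h\le\nu$. There is a procedure making $\widetilde O(k^2\nu/h)$ queries with the following guarantee. If $\mu\le h$ on $\mathcal B$, it estimates every $\mu(b)$, $b\in\mathcal B$, within $h/8$, with probability at least $1-T^{-3}$.*

> **Algorithm 1: Shortlist$(\eta)$**
>
> 1. For each $k=1,2,4,\dots$ with $k\le k_{\max}$:
>    - Set $\mathcal B=\mathcal N_k$ and $h=\nu$.
>    - While $\mathcal B\ne\emptyset$ and $h\ge12k\eta/d$: run Lemma 8, keep the points with estimate at most $3h/8$, and halve $h$.
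>    - If $\mathcal B\neq\emptyset$, return $S(b,k,\eta)$ for any $b\in\mathcal B$.
> 2. If no $k$ succeeds, take an $\eta$-net of $\{\|v\|_{\rm osc}\le\nu\}$ of size at most $(1+2\nu/\eta)^d$. Choose a maximizing arm for each net point. Return this set or $\mathcal X$, whichever is smaller.

**Lemma 9.** *Let $\eta\le\nu/4$, and suppose all estimation calls are accurate. Then Algorithm 1 makes $\widetilde O(dk_\eta\nu/\eta)$ queries. Its output $S$ contains an arm of gap at most $\eta$, and*
$$\log|S|\le Ck_\eta\big(\log^4(2d)+\log(\nu/\eta)\big).$$

*Proof.* A point kept at level $h$ has mean at most $h/2$. So the hypothesis of Lemma 8 holds at every call. Any returned witness satisfies $\mu(b)<12k\eta/d$, and Lemma 7 applies. The set in step 2 is also valid, because $0\le\mu\le\nu$.

Suppose $k\ge D_\eta(\mu)$. Lemma 6 supplies a point of mean at most $3k\eta/d$. This is at most $h/4$ at every level tested, so the point is never discarded and $k$ succeeds. Hence every $k$ tried is at most $2k_\eta$. Likewise, step 2 is reached only if $k_{\max}\le2k_\eta$. This gives the bound on $|S|$.

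For a fixed $k$, the query counts form a geometric series with sum $\widetilde O(k^2\nu\cdot d/(k\eta))$. Summing over $k$ finishes the proof. ∎

### 3.3 Part II: Phased Elimination on the Shortlist

> **Algorithm 2: Eliminate$(S,M,g)$**
>
> 1. For $\gamma=M,M/2,M/4,\dots$, as long as $\gamma\ge g$:
>    - Estimate $\mu$ on $S$ within $\gamma/16$. Use the design of Lemma 2, and apply Lemma 1 with $w=V^+\tilde x$, $s=(d+1)M$ and $\beta=T^{-3}$.
>    - Let $\hat x$ have the largest estimate, $\hat m$. Remove from $S$ the arms with estimate below $\hat m-\gamma/8$.
> 2. Return the last pair $(\hat x,\hat m)$.

**Lemma 10.** *Suppose that $\max\{g,\mu^*\}\le M\le2\nu$, that $S$ contains an arm of gap at most $g/4$, and that all estimation calls are accurate. Then phase $\gamma$ makes $O(d\nu M\log(|S|T)/\gamma^2)$ queries, each to an arm of gap at most $\gamma$. The output satisfies*
$$\hat m-g/8\le\mu(\hat x)\le\mu^*\le\hat m+3g/8.$$

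*Proof.* The count follows from Lemma 1, since $d\nu M/\gamma^2\ge1/2$. The best arm $x_S$ of $S$ is never removed.

In the first phase, all gaps are at most $M$. An arm surviving phase $\gamma$ has mean at least $\mu(x_S)-\gamma/4$. Its gap is therefore at most $\gamma/4+g/4\le\gamma/2$, as the next phase requires.

The last phase has $\gamma<2g$, so its errors are at most $g/8$. Hence $\mu(\hat x)\ge\hat m-g/8$ and $\mu^*\le\mu(x_S)+g/4\le\hat m+3g/8$. ∎

### 3.4 Main Result

Part I deliberately pulls poor arms. To protect each agent, we spread queries out at random, more thinly when they are more costly.

> **Algorithm 3: VolNash**
>
> Set $g=M=\nu$ and choose any $\hat x\in\mathcal X$. Repeat the following epoch until round $T$.
>
> 1. Set the *default point* $z=\hat x$ if $M\ge2g$, and $z=\bar x$ otherwise.
> 2. **Part I.** Compute $S=\text{Shortlist}(g/4)$. Its queries have *risk* $M$.
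> 3. **Part II.** Compute $(\hat x,\hat m)=\text{Eliminate}(S,M,g)$. Queries in phase $\gamma$ have *risk* $\gamma$.
> 4. Set $M\leftarrow\max\{\hat m+3g/8,\ g/2\}$, and then $g\leftarrow g/2$.
>
> A pending query of risk $\gamma$ is executed in each round with probability $g/(2\gamma)$. Otherwise the algorithm pulls $z$ and ignores the reward.

Let $\mu_t$ be the conditional expectation of $\mu(X_t)$ given everything before round $t$.

**Theorem 2.** *There is $\Gamma=\widetilde O(1)$ such that, with probability at least $1-1/T$, VolNash satisfies the following for all $t\le T$ and all $\varepsilon>0$:*
$$\mu_t\ge\bar\mu/4,\qquad\text{and}\qquad\mu_t\ge\mu^*-\varepsilon\ \text{ whenever }\ t\ge\Gamma\,d\,k_\varepsilon\,\nu\mu^*/\varepsilon^2 .$$

*Proof.* While all estimation calls are accurate, Lemmas 9 and 10 preserve the following invariant at the start of each epoch:
$$g\le M,\qquad M-g\le\mu(\hat x)\le\mu^*\le M.\tag{7}$$
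In particular, $M\le\mu^*+g\le2\nu$. Given that earlier calls were accurate, each call is therefore inaccurate with probability at most $T^{-3}$.

A query of risk $\gamma$ takes more than $\lceil6(\gamma/g)\log T\rceil$ rounds with probability at most $T^{-3}$. At most $T$ calls and $T$ queries start by round $T$. So, with probability at least $1-2T^{-2}\ge1-1/T$, none of these failures occurs. We work on this event.

*Reward in an epoch.* Every risk is at least $g$, so $z$ is pulled with probability at least $1/2$. The risk of a query bounds its gap.

- If $M<2g$, then $\mu_t\ge\bar\mu/2$ and $\mu^*-\mu_t\le M<2g$.
- If $M\ge2g$, then (7) gives $\mu(z)\ge\mu^*/2$ and $\mu^*-\mu(z)\le g$. Thus $\mu_t\ge\mu^*/4$ and $\mu^*-\mu_t\le g+g/2$.

In both cases $\mu_t\ge\bar\mu/4$ and $\mu^*-\mu_t\le2g$.

*Length of an epoch.* We may assume $\varepsilon\le\mu^*$. We may also assume $\nu/\varepsilon\le T$, since otherwise the condition on $t$ is vacuous for $\Gamma\ge1$.

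Consider an epoch with $2g>\varepsilon$. Then $k_{g/4}\le8k_\varepsilon$, and Lemma 9 gives $\log|S|=\widetilde O(k_\varepsilon)$. The number of rounds in the epoch is
$$\widetilde O\Big(\frac{dk_\varepsilon\nu}{g}\cdot\frac Mg+\sum_{\gamma}\frac{dk_\varepsilon\nu M}{\gamma^2}\cdot\frac\gamma g\Big)=\widetilde O\Big(\frac{dk_\varepsilon\nu(\mu^*+g)}{g^2}\Big).$$
These lengths sum to $\widetilde O(dk_\varepsilon\nu\mu^*/\varepsilon^2)$. Every later round lies in an epoch with $2g\le\varepsilon$. ∎

**Theorem 3.** *For every arm set and every instance, VolNash satisfies, simultaneously for all $\varepsilon>0$,*
$$\mathrm{NR}_T\le\varepsilon+\widetilde O\Big(\sqrt{d\,k_\varepsilon\,\nu\mu^*/T}\Big).$$

*Proof.* Write $m_t=\mathbb E\mu(X_t)$. By Theorem 2, $m_t\ge\bar\mu/8\ge s_0\mu^*$, where $s_0=1/(8(d+1))$.

Put $L=2\log(1/s_0)$. By convexity, $-\log s\le L(1-s)$ on $[s_0,1]$. Together with $1-e^{-x}\le x$, this gives
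$$\mathrm{NR}_T\le\frac{\mu^*}T\sum_t\log\frac{\mu^*}{m_t}\le\frac LT\sum_t(\mu^*-m_t).$$

Every accuracy $\varepsilon'\ge\varepsilon/L$ has $k_{\varepsilon'}\le Lk_\varepsilon$. Theorem 2 therefore yields
$$\mu^*-m_t\le\frac\varepsilon L+\sqrt{\frac{\Gamma L\,dk_\varepsilon\nu\mu^*}{t}}+\frac{\mu^*}T.$$
Now sum over $t$, using $\sum_{t\le T}t^{-1/2}\le2\sqrt T$ and $\mu^*\le\nu$. ∎

Using $k_\varepsilon\le k_{\max}$ and letting $\varepsilon\to0$ recovers the known rates for finite and infinite arm sets. The next consequence improves on them in terms of a single number, the reward of the centroid.

**Corollary 11.** *Let $\Delta=d\sqrt{\nu\mu^*/T}$ and $\alpha=\bar\mu/\mu^*$. On every arm set, VolNash satisfies*
$$\mathrm{NR}_T=\widetilde O\big(\min\{\Delta,\ \bar\mu^{1/3}\Delta^{2/3}\}\big).$$
*Moreover, with probability at least $1-1/T$, every round $t\ge24\Gamma\alpha d^2\nu/\mu^*$ has $\mu_t\ge\mu^*/2$.*

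*Proof.* For $\varepsilon\le\mu^*$ we have $d\bar\mu/\varepsilon\ge1/2$. Lemma 3(b) then gives $k_\varepsilon\le3d\bar\mu/\varepsilon$.

Apply Theorem 3 with $\varepsilon=\bar\mu^{1/3}\Delta^{2/3}$. If this value exceeds $\mu^*$, the corresponding bound is trivial. For the last claim, apply Theorem 2 with $\varepsilon=\mu^*/2$. ∎

**Computation.** VolNash enumerates sets of size $\exp(\widetilde O(k))$. It is not a polynomial-time algorithm, and we have not optimized its logarithmic factors.

## 4 Extension to Signed and Adversarial Rewards

Theorem 1 does not involve the noise. It also applies to any affine function once its minimum is subtracted. When $k$ is given, it therefore improves any method whose regret depends logarithmically on the number of arms.

For example, let affine functions $f_1,\dots,f_T:K\to[-1,1]$ be fixed in advance. The algorithm observes only $f_t(X_t)$. Write $\bar f=\frac1T\sum_tf_t$.

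**Theorem 4.** *For every arm set and $1\le k\le d$, there is an algorithm such that, whenever $D_\varepsilon(\bar f-\min_K\bar f)\le k$,*
$$\max_K\bar f-\frac1T\sum_t\mathbb Ef_t(X_t)\le\varepsilon+C\sqrt{dk/T}\,\log^2(2d).$$

*Proof.* The set $S_k$ of Theorem 1 contains an $\varepsilon$-optimal arm for $\bar f$. Run exponential weights with John's exploration [BCK12] on $\{\tilde x:x\in S_k\}$. For linear rewards bounded by one, its expected cumulative regret against that set is $O(\sqrt{dT\log|S_k|})$. ∎

## 5 A Matching Lower Bound

Since low rewards have low noise, one might hope to replace $\sqrt{dk}$ by $k+\sqrt d$. The next theorem rules this out. Its proof is in Appendix C.

**Theorem 5.** *Let $k\ge1$ and $n\ge2$ be integers, and put $d=kn+1$. There is an arm set in $\mathbb R^d$ with the following property. Let $0<\mu_0\le\nu/2$ and $T\ge dk\nu/\mu_0$, and set*
$$\varepsilon_0=\frac{c_0}{\log(2d)}\sqrt{\frac{dk\nu\mu_0}T},$$
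*where $c_0>0$ is universal. Every algorithm has $\mathrm{NR}_T\ge\varepsilon_0/4$ on some $\nu$-sub-Poisson instance with $\mu_0\le\mu^*\le2\mu_0$ that satisfies*
$$D_\varepsilon(\mu)\le Ck\log(2d\mu^*/\varepsilon)\ \text{ for all }\varepsilon\le\mu^*,\qquad\bar\mu\le C\big(\mu_0\log(2d)+k\varepsilon_0\big)/d.$$

Thus Theorem 3 is tight up to logarithms in $d$, $k$, $\nu$, $\mu^*$ and $T$. When $k\varepsilon_0\ge\mu_0$, the last inequality gives $\bar\mu\Delta^2\le C\varepsilon_0^3\log^3(2d)$. In that range the regret bound of Corollary 11 is tight as well. These are minimax statements, and particular arm sets may admit smaller regret.

## 6 Conclusion and Future Work

The volume of nearly worthless arms controls how hard it is to find the best one. It plays the role of sparsity on an arbitrary convex body, and it determines the minimax Nash regret up to logarithms. For welfare, this means that the instances which start worst have the shortest guaranteed learning period.

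We leave two questions open. The first is whether Theorem 3 can be achieved in polynomial time with oracle access to $K$. The second is whether an analogous parameter exists for Markov decision processes with unknown transitions, where the convex body must itself be learned.

## References

- [AGM15] S. Artstein-Avidan, A. Giannopoulos, V. Milman. *Asymptotic Geometric Analysis, Part I.* AMS, 2015.
- [APS12] Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Online-to-confidence-set conversions and application to sparse stochastic bandits. AISTATS, 2012.
- [BCK12] S. Bubeck, N. Cesa-Bianchi, S. Kakade. Towards minimax policies for online linear optimization with bandit feedback. COLT, 2012.
- [BE15] S. Bubeck, R. Eldan. The entropic barrier: a simple and optimal universal self-concordant barrier. COLT, 2015.
- [BK25] P. Bizeul, B. Klartag. Distances between non-symmetric convex bodies: optimal bounds up to polylog. arXiv:2510.20511.
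- [BKMS23] S. Barman, A. Khan, A. Maiti, A. Sawarni. Fairness and welfare quantification for regret in multi-armed bandits. AAAI, 2023.
- [BL88] I. Bárány, D. Larman. Convex bodies, economic cap coverings, random polytopes. *Mathematika*, 1988.
- [CKJ21] R. Camilleri, J. Katz-Samuels, K. Jamieson. High-dimensional experimental design and kernel bandits. ICML, 2021.
- [EL14] R. Eldan, J. Lehec. Bounding the norm of a log-concave vector via thin-shell estimates. *Geometric Aspects of Functional Analysis*, 2014.
- [Gho26] A. Ghosh. Nash social welfare for multi armed bandits: trajectory-wise expected and high probability regret. arXiv:2610.07737.
- [HLW20] B. Hao, T. Lattimore, M. Wang. High-dimensional sparse linear bandits. NeurIPS, 2020.
- [JJC24] T. Jin, K. Jang, N. Cesa-Bianchi. Sparsity-agnostic linear bandits with adaptive adversaries. arXiv:2406.01192.
- [JWWN19] K.-S. Jun, R. Willett, S. Wright, R. Nowak. Bilinear bandits with low-rank structure. ICML, 2019.
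- [Kie61] J. Kiefer. Optimum designs in regression problems, II. *Ann. Math. Statist.*, 1961.
- [KL25] B. Klartag, J. Lehec. Affirmative resolution of Bourgain's slicing problem using Guan's bound. *Geom. Funct. Anal.*, 2025.
- [KPV17] J. Kwon, V. Perchet, C. Vernade. Sparse stochastic bandits. COLT, 2017.
- [KW60] J. Kiefer, J. Wolfowitz. The equivalence of two extremum problems. *Canad. J. Math.*, 1960.
- [Mil15] E. Milman. On the mean-width of isotropic convex bodies and their associated $L_p$-centroid bodies. *IMRN*, 2015.
- [MMP19] S. Mendelson, E. Milman, G. Paouris. Generalized dual Sudakov minoration via dimension-reduction: a program. *Studia Math.*, 2019.
- [Paf26] M. Pafis. Economic cap coverings for log-concave measures. arXiv:2611.29013.
- [SDR26] D. Sarkar, S. Dutta, S. Ray Chowdhury. Price of fairness in bandits: a tight minimax characterization. arXiv:2607.13402.
- [SH13] M. Slawski, M. Hein. Non-negative least squares for high-dimensional linear models: consistency and sparse recovery without regularization. *Electron. J. Statist.*, 2013.
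- [SPB23] A. Sawarni, S. Pal, S. Barman. Nash regret guarantees for linear bandits. NeurIPS, 2023. arXiv:2310.02023.
- [SPR26] D. Sarkar, N. Pandey, S. Ray Chowdhury. Improved algorithms for Nash welfare in linear bandits. arXiv:2601.22969.

## A Proof of Lemma 5

Let $H$ be spanned by $q\ge1$ orthogonal eigenvectors of $\Sigma_b$. Let $\ell$ be the sum of the logarithms of their eigenvalues. Denote by $\rho'$ the marginal of $\rho_b$ on $H$, and by $\mathcal H$ its differential entropy. Write the density of the marginal of $\mathsf u$ as $e^{-\psi}$, with $\psi$ convex, and put $\psi_0=\inf\psi$.

The entropy of a density $p$ is at least $-\log\sup p$. It is at most the entropy of the Gaussian with the same covariance. Lemma 4(c) therefore gives
$$|\mathcal H-\ell/2|\le Cq,\qquad|\psi_0|\le Cq.$$
By data processing,
$$\mathbb E_{\rho'}\psi-\mathcal H\le k.\tag{8}$$
In particular, $-\mathcal H\le k+Cq$.

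For the other direction, convexity gives $\psi(x)/2\ge\psi((x+x_0)/2)-\psi(x_0)/2$. Integrating over $x$ and optimizing over $x_0$ shows that $\int e^{-\psi/2}\le2^qe^{\psi_0/2}$. The Gibbs variational inequality now yields
$$\mathcal H\le\tfrac12\mathbb E_{\rho'}\psi+q\log2+\psi_0/2.$$
Combined with (8), this gives $\mathcal H\le k+Cq$.

Hence $|\ell|\le2k+C_1q$ for a universal $C_1\ge1$. Set $\kappa=e^{2C_1}$. Let $H$ correspond either to all eigenvalues above $\kappa$ or to all those below $1/\kappa$. In each case $C_1q\le|\ell|/2$, so $|\ell|\le4k$. ∎

## B Proof of Lemma 8

### B.1 Supporting Lemma

**Lemma 12.** *Let $1\le j\le k$. Every $b\in B_k$ has $|b|\le Ck$. Moreover, $B_k$ has a subset of size at most $e^{Cj}$ that is a Euclidean $C\Lambda k/\sqrt j$-net.*

*Proof.* By Borell's lemma, $\mathbb E_{\mathsf u}e^{c\langle v,X\rangle}\le e$ for every unit vector $v$. So $\mathcal I(b)\ge c|b|-1$, which proves the first claim.

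Since $\mathcal I$ is convex and $\mathcal I(0)=0$, we have $B_k\subseteq(k/j)B_j$. It suffices to find a $C\Lambda\sqrt j$-net of $B_j$ of size $e^{Cj}$. After scaling, its centers can be moved into $B_k$ at the cost of doubling the radius.

We claim that for every $b\in B_j$ and every seminorm with $\mathbb E\|G\|\le a$, where $a>0$,
$$\mathsf u\{x:\|x-b\|\le C_2\Lambda a\}\ge e^{-C_2j},\tag{9}$$
with $C_2$ universal. Put $\zeta=j/(\Lambda a)$ and $\Phi(y)=-\log\mathbb E_{\mathsf u}e^{-\zeta\|X-y\|}$. By Prékopa's theorem, $\Phi$ is convex.

Let $H$ be the span of the eigenvectors of $\Sigma_b$ with eigenvalue above $\kappa$. Draw $X\sim\rho_b$ and $G$ independently, and set $Y=b+P_H(X-b+G)$. Then $\mathbb EY=b$. Apply Jensen's inequality, and then the Gibbs variational inequality to the law of $X$ given $Y$. Writing $\mathrm{MI}$ for mutual information, we obtain
$$\Phi(b)\le\mathbb E\Phi(Y)\le\mathcal I(b)+\mathrm{MI}(X;Y)+\zeta\,\mathbb E\|X-Y\|.$$
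The Gaussian channel bound and Lemma 5 give
$$\mathrm{MI}(X;Y)\le\tfrac12\sum_{\lambda_i>\kappa}\log(1+\lambda_i)\le4j.$$
Also $X-Y=P_{H^\perp}(X-b)-P_HG$. Applying Lemma 4(a) to the gauge $\|P_{H^\perp}\cdot\|$ gives $\mathbb E\|X-Y\|\le(\Lambda\sqrt\kappa+1)a$.

Thus $\Phi(b)\le C'j$ for a universal $C'$. With $C_2=C'+1$, the left side of (9) is at least $e^{-C'j}-e^{-C_2j}\ge e^{-C_2j}$. This proves the claim.

Now take $N=\lfloor e^{C_2j}\rfloor+1$ distinct points $b_i\in B_j$, and define
$$\|x\|=\max_{i\ne i'}\frac{|\langle x,b_i-b_{i'}\rangle|}{|b_i-b_{i'}|}.$$
Then $\mathbb E\|G\|\le a:=C\sqrt j$ and $\|b_i-b_{i'}\|=|b_i-b_{i'}|$. If all these distances exceeded $2C_2\Lambda a$, the $N$ sets in (9) would be disjoint and have total measure above one. So a maximal set with this separation has fewer than $N$ points, and it is the required net. ∎

### B.2 The Estimation Procedure

*The design.* Fix $b_0\in\mathcal B$. Let the columns of $U$ be the vectors $(0,e_i)$, where the $e_i$ are orthonormal eigenvectors of $\Sigma_{b_0}$ with eigenvalue at least $1/\kappa$. By Lemma 5, there are at least $d-4k$ of them.

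For a distribution $\lambda$ on $\mathcal B$, let $\pi=\frac12\rho_{b_0}+\frac12\lambda$ and $V=\mathbb E_\pi\tilde X\tilde X^\top\succ0$. Define
$$Q=U(U^\top VU)^{-1}U^\top,\qquad R=V^{-1}-Q.$$
If $U$ has no columns, take $Q=0$. The matrices $V^{1/2}QV^{1/2}$ and $V^{1/2}RV^{1/2}$ are complementary orthogonal projections. Hence $QVQ=Q$, $RVR=R\succeq0$, and $\operatorname{tr}(RV)\le4k+1$.

Choose $\lambda$ to maximize $\log\det V-\log\det(U^\top VU)$, as in Kiefer's designs for a subset of the parameters [Kie61]. The partial derivative in $\lambda_b$ is $\frac12\tilde b^\top R\tilde b$. First-order optimality gives, for every $b\in\mathcal B$,
$$\tilde b^\top R\tilde b\le\sum_{b'}\lambda_{b'}\tilde b'^\top R\tilde b'\le2\operatorname{tr}(RV)\le10k.\tag{10}$$
Since $U^\top VU\succeq I/(2\kappa)$, we also have
$$(0,y)^\top Q(0,y)\le2\kappa|y|^2\quad\text{for all }y\in\mathbb R^d.\tag{11}$$

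*The noise.* We have $\mu\le h$ on the support of $\lambda$. Also, $\mu\ge0$ and $\mathbb E_{\rho_{b_0}}\mu=\mu(b_0)\le h$. Cauchy–Schwarz and Borell's lemma, applied under $\rho_{b_0}$, then give
$$\mathbb E_\pi[\mu(X)\langle w,\tilde X\rangle^2]\le Ch\,w^\top Vw\quad\text{for all }w.\tag{12}$$

*Chaining.* For $j=1,2,4,\dots,k$, let $p_j(b)$ be a nearest point to $b$ in the net of Lemma 12. Since $Q\tilde b=Q(0,b)$,
$$V^{-1}\tilde b=R\tilde b+Q(0,p_1(b))+\sum_{j<k}Q\big(0,p_{2j}(b)-p_j(b)\big)+Q\big(0,b-p_k(b)\big),$$
where the sum is over powers of two. Thus $\mu(b)$ is the sum of $\langle Vw,\theta\rangle$ over these $J=\log_2k+3$ terms $w$.

As $b$ ranges over $\mathcal B$, each term ranges over a finite family. Inequalities (10) and (11), together with Lemmas 6 and 12, give these bounds.

| Term $w$ | Bound on $w^\top Vw$ | Logarithm of family size |
|---|---|---|
| $R\tilde b$ | $O(k)$ | $\widetilde O(k)$ |
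| $Q(0,p_1(b))$ | $O(k^2)$ | $O(1)$ |
| $Q(0,p_{2j}(b)-p_j(b))$ | $\widetilde O(k^2/j)$ | $O(j)$ |
| $Q(0,b-p_k(b))$ | $\widetilde O(k)$ | $\widetilde O(k)$ |

In every row, the product of the two bounds is $\widetilde O(k^2)$. Apply Lemma 1 to each family, using (12), accuracy $h/(8J)$ and failure probability $T^{-3}/J$. Since $h\le\nu$, the total number of queries is $\widetilde O(k^2\nu/h)$. Adding the $J$ estimates for each $b$ proves Lemma 8. ∎

## C Proof of Theorem 5

*The instances.* Let
$$P=\Big\{y\in\mathbb R_+^{k\times n}:\sum_iy_{ji}\le1\text{ for all }j\Big\}.$$
Put $s=2\log(2d)/n$ and $P_0=\{y\in2P:y_{ji}\le s\text{ for all }j,i\}$. The arm set is
$$\mathcal X=(\{0\}\times P_0)\cup(\{1\}\times P).$$
Call its two pieces the *base* and the *top*. For $\sigma\in[n]^k$, let
$$\mu_\sigma(w,y)=\mu_0w+\frac{\varepsilon_0}k\sum_jy_{j\sigma_j}.$$
Rewards are $\nu$ times a Poisson variable of mean $\mu_\sigma/\nu$, so they are $\nu$-sub-Poisson.

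For small $c_0$ we have $\varepsilon_0\le\mu_0/2$. Then $\mu^*=\mu_0+\varepsilon_0$, and every base arm has gap at least $\mu_0/2\ge\varepsilon_0$.

*Volumetric sparsity.* A given coordinate of a uniform point of $2P$ exceeds $s$ with probability $(1-s/2)_+^n\le1/(2d)$. Hence $\operatorname{vol}P_0\ge\frac12\operatorname{vol}(2P)$.

Let $K_0\subseteq K$ be the pyramid with base $\{0\}\times P_0$ and apex $(1,0)$. It is down-closed and has volume $\operatorname{vol}(P_0)/d$. Since $K\subseteq[0,1]\times2P$, we get $\mathsf u(K_0)\ge1/(2d)$.

Multiply $w$ and the $k$ coordinates $y_{j\sigma_j}$ by $\tau=\varepsilon/(d\mu^*)$. This sends $K_0$ into $K\cap\{\mu_\sigma\le\varepsilon/d\}$. Lemma 3(c) gives
$$D_\varepsilon(\mu_\sigma)\le1+\log(2d)+(k+1)\log(d\mu^*/\varepsilon).$$

*The centroid.* The section of $K$ at height $w$ lies in $(2-w)P$. Under $\mathsf u$, the density of $w$ is therefore at most $2de^{-w(d-1)/2}$, so its mean is at most $C\log(2d)/d$. By symmetry, each $y_{ji}$ has mean at most $2/n$. This proves the bound on $\bar\mu$.

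*Regret.* By the AM–GM inequality, it suffices to bound average regret from below. Suppose it is less than $\varepsilon_0/4$ for every $\sigma$.

Let $N$ count the base pulls, and let $Z_{ji}=\frac1T\sum_t\mathbf 1\{w_t=1\}y_{t,ji}$. Note that $\sum_iZ_{ji}\le1$. The assumption implies
$$\mathbb E_\sigma N\le\frac{\varepsilon_0T}{2\mu_0},\qquad\frac1k\sum_j\mathbb E_\sigma Z_{j\sigma_j}>\frac34.\tag{13}$$

Put $\omega=\varepsilon_0s/k$, and let $\mathbb P_\sigma$ be the law of the interaction. We compare it with two auxiliary Poisson environments, which need not be linear.

- $\mathbb H_{\sigma,j}$ replaces the term $\varepsilon_0y_{j\sigma_j}/k$ by the constant $\omega/k$ on the base.
- $\mathbb Q_{\sigma,j}$ does the same and also deletes that term on the top. It does not depend on $\sigma_j$.

The divergence between rewards of means $p$ and $q$ is $\operatorname{kl}(p,q)/\nu$, where $\operatorname{kl}(p,q)=p\log(p/q)-p+q$.

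For a base arm, write $a_j=y_{j\sigma_j}/s\in[0,1]$, $a=\sum_ja_j$ and $q_j=a-a_j+1/k$. Its means under $\mathbb P_\sigma$ and $\mathbb H_{\sigma,j}$ are $\omega a$ and $\omega q_j$. If $a\le q_j$, then $\operatorname{kl}(a,q_j)\le1/k$. Otherwise,
$$\operatorname{kl}(a,q_j)\le(a-q_j)\log(a/q_j)\le a_j\log(1+a_j/q_j).$$
The last expression is at most $2a_j/a$ when $a_j\le a/2$. At most one index has $a_j>a/2$, and it contributes at most $\log(1+k)$. Hence $\sum_j\operatorname{kl}(a,q_j)\le3+\log(1+k)$.

The chain rule, (13) and $k^2n\ge dk/2$ now give
$$\frac1k\sum_j\mathrm{KL}(\mathbb P_\sigma\|\mathbb H_{\sigma,j})\le\frac{C\varepsilon_0^2T\log^2(2d)}{\nu\mu_0k^2n}\le Cc_0^2.\tag{14}$$

On the top, all means are at least $\mu_0$, and $\operatorname{kl}(p,q)\le(p-q)^2/q$. Therefore
$$\mathrm{KL}(\mathbb Q_{\sigma,j}\|\mathbb H_{\sigma,j})\le\frac{\varepsilon_0^2T}{\nu\mu_0k^2}\,\mathbb E_{\mathbb Q_{\sigma,j}}Z_{j\sigma_j}.\tag{15}$$
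Because $\mathbb Q_{\sigma,j}$ does not depend on $\sigma_j$, the last expectation averages to at most $1/n$ over $\sigma_j$. So the divergence in (15) averages to at most $Cc_0^2$.

Apply Pinsker's inequality to (14) and (15), and average over $\sigma$ and $j$. The average of $\mathbb E_\sigma Z_{j\sigma_j}$ is then at most $1/n+Cc_0$. For small $c_0$ this is below $3/4$, contradicting (13). ∎
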